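# The Cat-State Bound: The Exact Maximum of a Quantum Kernel Element after One Layer of Local Depolarising Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise alters the kernel on which a quantum support vector machine is trained, and can make unrelated inputs appear similar. Govender and Sinayskiy bounded a locally depolarised kernel element in terms of its ideal value. In this work, we determine the best possible bound of this kind. For one layer of independent single-qubit depolarising and dephasing noise, with arbitrary qubit-dependent rates, we find the exact maximum of the noisy element for every number of qubits $N$ and every ideal value $K$. It is attained by a pair of cat states on a subset of the qubits. Under uniform depolarising noise on $N\ge3$ qubits, the optimum switches from $N$-qubit cat states to product states at the error probability $p_L=(3-\sqrt3)/4$. For the same uniform noise, we give a lower bound that is attained up to an exponentially small relative error when $p_L\le1/6$ and $K\ge2^{-N}$. Finally, we show that with two arbitrary unitary layers and fixed positive noise, the ideal value has only an exponentially small relative effect on the maximum.

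## 1 Introduction

A quantum kernel method encodes each input as a quantum state and passes the pairwise overlaps to a classical learner [2]. For a quantum support vector machine (QSVM), the entire effect of hardware noise is therefore contained in the change from the ideal kernel elements $K$ to the noisy elements $\tilde K$.

Govender and Sinayskiy [1] measure this effect through the cross-kernel margin, whose stability they control by the kernel perturbation. Their principal example is local depolarising noise with error probability $p_L$ on each of $N$ qubits. Since the resulting kernel element is a sum over $4^N$ Pauli strings, they also derive the simpler estimate [1, Appendix A]

$$\tilde K\le(1-p_L)^{2N}K+1-(1-p_L)^{2N}.\tag{1}$$

The right-hand side tends to one as $N$ grows at fixed $p_L>0$. This raises the question of how large $\tilde K$ can actually be when $K$ is given. It is a non-convex optimisation over two states of exponential dimension, and product states do not in general solve it.

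In this work, we solve it exactly. Let $\mu=(1-\frac43p_L)^2$, $a=(1+\mu)/2$ and $b=(1-\mu)/2$. After one layer of noise, the largest possible value is

$$\tilde K_{\max}(K)=\begin{cases}\dfrac{1+K}{2}\,a^N-\dfrac{1-K}{2}\,(\mu^N-b^N),&0\le p_L\le p_*,\\[2mm] a^{N-1}(b+\mu K),&p_*\le p_L\le\frac34,\end{cases}\tag{2}$$

where $p_*=(3-\sqrt3)/4\approx0.317$. Cat states attain the first line and product states attain the second. Consequently, (1) can be improved to (2), and no bound depending only on $N$, $p_L$ and $K$ can go further.

Equation (2) is a special case of a theorem that allows a different rate on every qubit and includes dephasing, one of the noise sources left for future work in [1]. We also treat restricted encodings, general unital noise, the minimum of $\tilde K$, and a second noisy layer. Our results concern individual kernel elements, and we do not claim to sharpen the margin stability inequality of [1] itself.

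Sections 2 and 3 review earlier work and fix notation. Section 4 evaluates the extremal states, and Section 5 proves their optimality. Section 6 presents the extensions, Section 7 compares the bounds numerically, and Section 8 concludes. Auxiliary derivations are given in the appendices.

## 2 Literature Review

Global depolarising noise is well understood because it makes $\tilde K$ an affine function of $K$. This has been used to study the predictive power of noisy kernels [3] and to identify the noise with a rescaling of the SVM regularisation parameter [4]. Under local noise on several qubits, $K$ no longer determines $\tilde K$. Thanasilp et al. [5] and Mele et al. [6] prove concentration bounds in this setting that hold uniformly over the inputs.

Sharp results are available for the output of a single state. King's multiplicativity theorem [7] shows that the largest output purity is $a^N$, so $\tilde K\le a^N$ by the Cauchy–Schwarz inequality. This is the endpoint $K=1$ of (2). Later work established stability of the purity maximum [8], multiplicativity of further Schatten norms [9], and a quantum Mrs. Gerber's lemma [10]. These results do not use the overlap of two inputs. To our knowledge, (1) and $\tilde K\le a^N$ are the best previous general bounds for the present problem.

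Our proof draws on two further lines of work. The first is the use of commuting swap operators, as in Rains's shadow inequalities [11] and the product test [8]. The rank-one case of Lemma 2 below is known from the study of partial-trace inequalities [12, 13], and closely related rank-dependent inequalities were recently proved in work on Werner-state distillability [14–16]. We include a proof of Lemma 2 but claim no priority for it. The second is the biased Erdős–Ko–Rado theory of intersecting families (see [17]), from which we take the idea of pairing a set with its complement.

Our contribution is the reduction of the kernel problem to a fractional intersecting-family problem, and the exact solution that results.

## 3 Preliminaries

### 3.1 Quantum Kernels

For $N$-qubit density matrices $\rho,\rho'$ and a noise channel $\mathcal N$ applied once after the encoding, we write

$$K=\operatorname{Tr}(\rho\rho'),\qquad\tilde K=\operatorname{Tr}[\mathcal N(\rho)\mathcal N(\rho')].$$

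The maximum and minimum of $\tilde K$ over all pairs with ideal value $K$ are denoted by $\tilde K_{\max}(K)$ and $\tilde K_{\min}(K)$. Both kernels are bilinear in the states, so an affine inequality between them need only be proved for pure states.

We use $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the trace, Hilbert–Schmidt and operator norms. For numbers $x_1,\dots,x_N$ and $G\subseteq[N]=\{1,\dots,N\}$, we abbreviate $x_G=\prod_{k\in G}x_k$.

### 3.2 Noise Models

The local depolarising channel of [1] is

$$\mathcal E_L(\rho)=(1-p_L)\rho+\frac{p_L}{3}\sum_{j\in\{x,y,z\}}\sigma_j\rho\sigma_j,\qquad0\le p_L\le\tfrac34.$$

It multiplies $\sigma_x,\sigma_y,\sigma_z$ by $\lambda=1-\frac43p_L$. We call $\mathcal E_L^{\otimes N}$ *uniform depolarising noise*.

More generally, let $\mathcal N=\bigotimes_k\mathcal N_k$, where $\mathcal N_k$ is a depolarising channel followed by a dephasing channel. Thus $\mathcal N_k$ fixes $I$, multiplies $\sigma_z$ by $\lambda_k$, and multiplies $\sigma_x,\sigma_y$ by $\lambda'_k$, where $0\le\lambda'_k\le\lambda_k\le1$. Define

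$$a_k=\frac{1+\lambda_k^2}{2},\qquad t_k=\frac{(\lambda'_k)^2}{a_k},\qquad s_k=\frac{\lambda_k^2-(\lambda'_k)^2}{a_k},\qquad r_k=\frac{1-\lambda_k^2}{2a_k}.$$

The numbers $t_k,s_k,r_k$ are non-negative and sum to one. Evaluating on the Pauli basis shows that $\mathcal N_k^2=a_k\Phi_k$, where

$$\Phi_k(W)=t_kW+s_k\operatorname{diag}(W)+r_k\operatorname{Tr}(W)I\tag{3}$$

and $\operatorname{diag}$ deletes the off-diagonal entries. Since $\mathcal N$ is self-adjoint,

$$\tilde K=a_{[N]}\operatorname{Tr}[\rho\,\Phi(\rho')],\qquad\Phi=\bigotimes_k\Phi_k.\tag{4}$$

For uniform depolarising noise, $a_k=a$, $s_k=0$, $r_k=r:=b/a$ and $t_k=1-r$.

## 4 Comparing Product States and Cat States

In this section, we compute the kernel for the states that will prove optimal. For a non-empty set $G\subseteq[N]$, let

$$|\psi_\pm\rangle=\big(\cos\vartheta\,|0_G\rangle\pm i\sin\vartheta\,|1_G\rangle\big)\otimes|0_{G^c}\rangle,\tag{5}$$

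where $|0_G\rangle$ and $|1_G\rangle$ are the all-zero and all-one states on $G$. These are product states if $|G|=1$ and cat states otherwise. Their ideal kernel element is $K=\cos^22\vartheta$, which takes every value in $[0,1]$.

We have $\Phi_k(|0\rangle\langle0|)=|0\rangle\langle0|+r_k|1\rangle\langle1|$, and symmetrically for $|1\rangle\langle1|$. Each qubit outside $G$ therefore contributes a factor of one to the trace in (4). On $G$, the two density matrices are $R\pm\cos\vartheta\sin\vartheta\,Y$, with

$$R=\cos^2\vartheta\,|0_G\rangle\langle0_G|+\sin^2\vartheta\,|1_G\rangle\langle1_G|,\qquad Y=i|1_G\rangle\langle0_G|-i|0_G\rangle\langle1_G|.$$

The cross terms vanish, while

$$\operatorname{Tr}[R\,\Phi(R)]=\frac{1+K}{2}+\frac{1-K}{2}r_G,\qquad\operatorname{Tr}[Y\Phi(Y)]=2t_G.$$

Using $4\cos^2\vartheta\sin^2\vartheta=1-K$, we obtain

$$\tilde K=a_{[N]}\left[K+\frac{1+r_G-t_G}{2}\,(1-K)\right].\tag{6}$$

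The two states differ only in a relative phase. An error on any qubit of $G$ can destroy this phase, which is why large sets $G$ are favoured at weak noise.

## 5 Optimal Kernel Bound Framework

### 5.1 The Exact Upper Bound

In this section, we show that no pair of states exceeds the best choice of $G$ in (6).

**Theorem 1.** *For one layer of the depolarising and dephasing noise of Section 3.2, every $N\ge1$ and every $K\in[0,1]$,*

$$\tilde K_{\max}(K)=a_{[N]}\big[K+\beta(1-K)\big],\qquad\beta=\max_{\emptyset\ne G\subseteq[N]}\frac{1+r_G-t_G}{2}.$$

Attainment follows from (6). It remains to prove that

$$\langle\psi|\Phi(|\phi\rangle\langle\phi|)|\psi\rangle\le K+\beta(1-K),\qquad K=|\langle\psi|\phi\rangle|^2,\tag{7}$$

for all unit vectors $\psi,\phi$. We do so for arbitrary probability vectors $(t_k,s_k,r_k)$ in (3).

#### 5.1.1 The Kernel as an Average over Patterns

A *pattern* is a string $\omega\in\{0,1,2\}^N$. Its channel $\Lambda_\omega$ traces out qubit $k$ if $\omega_k=0$, applies $\operatorname{diag}$ to it if $\omega_k=1$, and keeps it intact if $\omega_k=2$. Put

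$$X=|\phi\rangle\langle\psi|,\qquad f(\omega)=\|\Lambda_\omega(X)\|_2^2.$$

The three maps in (3) have Kraus sets $\{I\}$, $\{|j\rangle\langle j|\}_j$ and $\{|i\rangle\langle j|\}_{i,j}$, which we label $0,1,2$. Let $B$ run over the tensor products of Kraus operators selected by $\omega$. The numbers $\langle\psi|B|\phi\rangle=\operatorname{Tr}(BX)$ are then exactly the entries of $\Lambda_\omega(X)$ that are not set to zero by $\operatorname{diag}$. Hence

$$\langle\psi|\Phi(|\phi\rangle\langle\phi|)|\psi\rangle=\mathbb E f(\omega),\tag{8}$$

where the coordinates $\omega_k$ are independent and equal $0,1,2$ with probabilities $t_k,s_k,r_k$. The extreme patterns satisfy $f(\mathbf 0)=K$ and $f(\mathbf 2)=1$.

#### 5.1.2 Compatible Patterns

We use the following inequality, proved in Appendix A.

**Lemma 2.** *Every operator $W$ on a finite-dimensional space $\mathcal H_A\otimes\mathcal H_B$, Hermitian or not, satisfies*

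$$\|\operatorname{Tr}_BW\|_2^2+\|\operatorname{Tr}_AW\|_2^2\le\|W\|_1^2+|\operatorname{Tr}W|^2.$$

Call $\omega$ and $\omega'$ *compatible* if $\omega_k+\omega'_k\le2$ for every $k$. In that case $\Lambda_\omega$ and $\Lambda_{\omega'}$ are the two marginals of a single channel $\Gamma$, which is built one qubit at a time. If one of $\omega_k,\omega'_k$ is zero, at most one output needs the qubit. Otherwise both equal one, and we measure the qubit and send the outcome to both outputs.

Channels preserve the trace and do not increase the trace norm. Applying Lemma 2 to $\Gamma(X)$ therefore gives

$$f(\omega)+f(\omega')\le1+K\qquad\text{for compatible }\omega,\omega'.\tag{9}$$

Taking $\omega'=\mathbf 0$ shows that $f\le1$, which proves (7) when $K=1$. We assume $K<1$ from now on.

#### 5.1.3 Weak Noise on Every Qubit

The constraints (9) define a linear programme in $3^N$ variables. The next lemma bounds its value.

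**Lemma 3.** *Suppose that $r_k\le t_k$ for every $k$. Let $h$ be a real function on patterns with $h(\mathbf 0)=0$, $h(\mathbf 2)=1$ and $h(\omega)+h(\omega')\le1$ for all compatible pairs. Then $\mathbb Eh(\omega)\le\beta$.*

*Proof.* Define $g(\omega)=\max_{\omega'\le\omega}h(\omega')$, using the coordinatewise order. Then $g\ge h$ and $g$ is non-decreasing. Lowering two patterns preserves their compatibility, so $g$ satisfies the same constraints as $h$. In particular, $g(\mathbf 0)=0$ and $g(\mathbf 2)=1$.

The pattern $\bar\omega=\mathbf 2-\omega$ is compatible with $\omega$. Writing $g_u$ for the indicator of $\{g\ge u\}$, we have $g=\int_0^1g_u\,du$, and hence

$$2\,\mathbb Eh(\omega)\le1-\int_0^1\big[\mathbb Eg_u(\bar\omega)-\mathbb Eg_u(\omega)\big]\,du.\tag{10}$$

Fix $u\in(0,1]$. The restriction of $g_u$ to $\{0,2\}^N$ is not constant. Let $G\ne\emptyset$ be the set of coordinates on which this restriction depends. We claim that

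$$\mathbb Eg_u(\bar\omega)-\mathbb Eg_u(\omega)\ge t_G-r_G.\tag{11}$$

To see this, draw pairs $(\xi_k,\xi'_k)$ independently according to the following law.

| $(\xi_k,\xi'_k)$ | $(0,2)$ | $(0,0)$ | $(2,2)$ | $(1,1)$ |
|---|---|---|---|---|
| Probability | $t_k-r_k$ | $r_k$ | $r_k$ | $s_k$ |

Then $\xi$ has the law of $\omega$, $\xi'$ has the law of $\bar\omega$, and $\xi\le\xi'$. The left-hand side of (11) is therefore the probability that $g_u(\xi)=0$ and $g_u(\xi')=1$.

Suppose that a pattern restricts to $v\in\{0,2\}^G$ on $G$. Its value under $g_u$ lies between the values obtained by filling the other coordinates with zeros and with twos. These two values agree by the definition of $G$, and we call the common value $e(v)$. The function $e$ is non-decreasing and depends on every coordinate in $G$.

For each non-empty $D\subseteq G$, choose a coordinate in $D$ and a point $v\in\{0,2\}^G$ at which switching that coordinate changes $e$. By monotonicity,

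$$e(\mathbf 0|_D,\,v|_{G\setminus D})=0,\qquad e(\mathbf 2|_D,\,v|_{G\setminus D})=1.$$

Consider the event that $(\xi_k,\xi'_k)=(0,2)$ for all $k\in D$ and $(\xi_k,\xi'_k)=(v_k,v_k)$ for all $k\in G\setminus D$. It forces $g_u(\xi)=0$ and $g_u(\xi')=1$. These events are disjoint for different $D$, and their total probability is

$$\sum_{\emptyset\ne D\subseteq G}\ \prod_{k\in D}(t_k-r_k)\prod_{k\in G\setminus D}r_k=t_G-r_G.$$

This proves (11). Since $t_G-r_G\ge1-2\beta$ for every non-empty $G$, the lemma follows from (10). ∎

By (9), the function $h=(f-K)/(1-K)$ satisfies the conditions of Lemma 3. Together with (8), this proves (7) whenever $r_k\le t_k$ for all $k$.

#### 5.1.4 Strong Noise on Some Qubit

It remains to treat the case $\theta:=\max_k(r_k-t_k)>0$. Let $F_k$ swap two copies of qubit $k$, and let $F=\bigotimes_kF_k$. The left-hand side of (7) is the expectation of $\bigotimes_kM_k$ in the state $\psi\otimes\phi$, where

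$$M_k=t_kF_k+s_k\big(|00\rangle\langle00|+|11\rangle\langle11|\big)+r_kI.$$

The operator $M_k$ has eigenvalues $1,1,t_k+r_k$ on the symmetric subspace and $r_k-t_k$ on the singlet. All of these lie in $[-1,1]$, and only the last can be negative.

A product eigenvector with $F=-1$ contains an odd number of singlets. If its eigenvalue is positive, it has an even number of negative factors, so some singlet contributes a positive factor. Its eigenvalue is then at most $\theta$. It follows that

$$\bigotimes_kM_k\preceq\frac{I+F}{2}+\theta\,\frac{I-F}{2}.$$

The expectation of $F$ is $K$, and $(1+\theta)/2\le\beta$. This gives (7) and completes the proof of Theorem 1. ∎

### 5.2 Application: Uniform Depolarising Noise

For uniform noise, a set $G$ of size $g$ has coefficient

$$\beta_g=\tfrac12\big[1+r^g-(1-r)^g\big],$$

and

$$\beta_{g+1}-\beta_g=\tfrac12r(1-r)\big[(1-r)^{g-1}-r^{g-1}\big].$$

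Thus $\beta_1=\beta_2=r$. From $g=2$ onwards, the sequence strictly increases if $0<r<\frac12$ and strictly decreases if $\frac12<r<1$. The value $r=\frac12$ corresponds to $\mu=\frac13$, that is, to $p_L=p_*$. Substituting $\beta=\beta_N$ below this threshold and $\beta=\beta_1$ above it yields (2). The threshold is also the point at which $\mathcal E_L^2$ becomes entanglement breaking.

The slope of (2) is at most one, so the largest increase of a kernel element occurs at $K=0$. For $p_L\le p_*$,

$$\max_{\rho,\rho'}(\tilde K-K)=\tfrac12\big(a^N+b^N-\mu^N\big).\tag{12}$$

For fixed $N\ge2$, this is $\frac23Np_L+O(p_L^2)$, which is one third of the first-order value allowed by (1).

If instead $p_L=x/N$ and $N\to\infty$, it tends to $\frac12(e^{-4x/3}-e^{-8x/3})$. This limit peaks at $1/8$, when $x=\frac34\ln2$. At that point (1) allows about $0.65$ and the purity bound allows $1/2$.

Depolarising noise commutes with single-qubit unitaries. The maximum is therefore also attained by the IQP states $e^{\pm i\vartheta\prod_{k\in G}\sigma_z^{(k)}}|+\rangle^{\otimes N}$, which are obtained from (5) by Hadamard gates.

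### 5.3 Application: Restricted Encodings

The nearest-neighbour circuit used in [1] has limited entangling power, and this gives a smaller coefficient. Only one of the two states needs to be restricted.

**Proposition 4.** *Consider one layer of uniform depolarising noise with $p_L\le p_*$. Let $\rho=|\psi\rangle\langle\psi|$, let $\rho'$ be arbitrary, and let $1\le g\le N$.*

*(a) If $\psi$ is a product over blocks of at most $g$ qubits, then*

$$\tilde K\le a^N\big[K+\beta_g(1-K)\big].$$

*This is attained for every $K$.*

*(b) If $|\psi\rangle=U|0^N\rangle$ and each projector $\Pi_j=U|0\rangle\langle0|_jU^\dagger$ acts on at most $g$ qubits, the same bound holds with $1-(1-r)^g$ in place of $\beta_g$. This coefficient is optimal within a factor of two.*

*Proof.* (a) For a block with pure density matrix $\rho_j$, inequality (7) and the monotonicity of $\beta_g$ give

$$0\preceq\Phi(\rho_j)\preceq\rho_j+\beta_g(I-\rho_j).$$

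Take the tensor product over the blocks. The right-hand side then has eigenvalue one on $\psi$ and eigenvalues at most $\beta_g$ on its orthogonal complement. The states (5) with $|G|=g$ give equality.

(b) By linearity, assume that $\rho'=|\phi\rangle\langle\phi|$. Since $s_k=0$, a pattern is just the set $S$ of kept qubits, and each qubit lies in $S$ with probability $r$. Let $\Pi(S)$ be the product of those commuting projectors $\Pi_j$ whose supports avoid $S$. It fixes $\psi$ and acts only on $S^c$, so

$$\operatorname{Tr}_{S^c}X=\operatorname{Tr}_{S^c}[X\Pi(S)]=\operatorname{Tr}_{S^c}[\Pi(S)X].$$

Therefore $f(S)\le\|\Pi(S)X\|_1^2=\langle\phi|\Pi(S)|\phi\rangle$.

The operator $\mathbb E\,\Pi(S)$ is diagonal in the basis $U|z\rangle$, with eigenvalue one at $z=0^N$. If $z_j=1$, the eigenvalue is at most the probability that $S$ meets the support of $\Pi_j$, which is at most $1-(1-r)^g$. The bound now follows from (8). Finally, the states (5) with $|G|=g$ satisfy the hypothesis, and $1-(1-r)^g\le2\beta_g$. ∎

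By (a), when $N\ge3$, $0<p_L<p_*$ and $K<1$, both states of any pure extremal pair must be entangled across every bipartition.

Part (b) applies with $g\le3$ to one layer of the nearest-neighbour IQP encoding of [1]. For that circuit and $p_L\le p_*$, it gives $\tilde K\le a^N[K+3r(1-K)]$ at every $N$.

## 6 Extensions and Limits of the Bound

### 6.1 General Unital Noise

Let each $\mathcal N_k$ be an arbitrary unital qubit channel. Order the squared singular values of its action on Bloch vectors as $\mu_{k,z}\ge\mu_{k,x}\ge\mu_{k,y}$, and put

$$a_k=\frac{1+\mu_{k,z}}2,\quad r_k=\frac{1-\mu_{k,z}}{2a_k},\quad t_k=\frac{\mu_{k,x}+\mu_{k,y}}{2a_k},\quad\eta_k=\frac{\mu_{k,x}-\mu_{k,y}}{2a_k}.$$

**Proposition 5.** *For one layer of such noise,*

$$K+\beta^-(1-K)\le\tilde K_{\max}(K)/a_{[N]}\le K+\beta^+(1-K),$$

*where*

$$\beta^-=\max_{G\ne\emptyset}\frac{1+r_G+\eta_G-t_G}{2},\qquad\beta^+=\max_{G\ne\emptyset}\frac{1+(r+\eta)_G-t_G}{2}.$$

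*If all the channels are identical, then $\beta^+-\beta^-\le2^{-N-1}$.*

The proof is given in Appendix B.

### 6.2 The Smallest Noisy Kernel Element

Inequality (1) has no lower counterpart in [1]. Let

$$c=\frac{1+3\mu}{4}=(1-p_L)^2+\frac{p_L^2}{3}.$$

**Theorem 6.** *For one layer of uniform depolarising noise and every $K\in[0,1]$,*

$$c^NK+b^N(1-2^{-N}K)\le\tilde K_{\min}(K)\le c^NK+\big(b+\tfrac12\mu K^{1/N}\big)^N.$$

*In particular, $\tilde K_{\min}(0)=b^N$. For $K\ge2^{-N}$,*

$$1\le\frac{\tilde K_{\min}(K)}{c^NK}\le1+\left(\frac{4-2\mu}{1+3\mu}\right)^N,$$

*and the last term decays exponentially whenever $p_L\le1/6$.*

The proof, in Appendix C, uses two states that share the same random phases.

### 6.3 Two Noisy Layers

The experiments in [1] also use two layers. We now allow arbitrary unitaries $U_1,U_2$ for each input, each followed by uniform depolarising noise. The ideal state is $U_2U_1|0^N\rangle$. Let $\tilde K^{(2)}_{\max}(K)$ be the largest noisy element among pairs of such circuits with ideal value $K$, and let $M$ be its maximum over $K$.

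**Proposition 7.** *For $0<p_L\le\frac34$ and every $K\in[0,1]$,*

$$\tilde K^{(2)}_{\max}(K)\ge(1-4\chi^{N/2})M,\qquad\chi=\frac{(1+\lambda)^2(1+\lambda^2)}{4(1+\lambda^4)}<1.$$

The proof is given in Appendix D. With one layer and $p_L\le p_*$, ideal orthogonality lowers the maximum by a factor of at least two. With two unrestricted layers and fixed noise, this factor tends to one.

## 7 Numerical Comparison

Table 1 evaluates the closed forms at $K=0$ and $p_L=0.075$. The last column uses the global depolarising model with survival probability $(1-p_L)^N$, as matched in [1]. At $K=0$, that model gives $\tilde K=2^{-N}[1-(1-p_L)^{2N}]$.

**Table 1.** Bounds and attainable values of $\tilde K$ for orthogonal ideal states.

| $N$ | Bound (1) | Purity bound $a^N$ | Exact maximum (2) | Product-state maximum | Matched global noise |
|---|---|---|---|---|---|
| 2 | 0.268 | 0.819 | 0.0860 | 0.0860 | 0.0670 |
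| 4 | 0.464 | 0.671 | 0.120 | 0.0704 | 0.0290 |
| 10 | 0.790 | 0.369 | 0.123 | 0.0387 | $7.7\times10^{-4}$ |
| 50 | 0.9996 | 0.00680 | 0.00339 | $7.1\times10^{-4}$ | $8.9\times10^{-16}$ |

For fixed $0<p_L<\frac34$, bound (1) overestimates the worst case by a factor exponential in $N$. The matched global model underestimates it by another exponential factor.

## 8 Conclusion

We determined the optimal form of the kernel bound of Govender and Sinayskiy for one layer of depolarising and dephasing noise. The answer is affine in the ideal kernel element, holds for arbitrary qubit-dependent rates, and is attained by explicit states. Under uniform depolarising noise on at least three qubits, the optimal states change from fully entangled to product form at $p_L=(3-\sqrt3)/4$.

Three questions remain open. The two coefficients in Proposition 5 need not coincide for general unital channels. The two sides of Theorem 6 can be far apart at stronger noise or for very small positive $K$. Finally, our analysis does not cover non-unital noise or cross-talk.

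## Appendix

### A Derivation of the Partial-Trace Inequality

We prove Lemma 2, beginning with $W=|u\rangle\langle v|$ for unit vectors $u,v$. Let $F_A$ and $F_B$ swap the two copies of the respective subsystems, and let $\langle\cdot\rangle$ denote expectation in $u\otimes v$. Then

$$\|\operatorname{Tr}_BW\|_2^2=\operatorname{Tr}[(W\otimes W^\dagger)F_A]=\langle v,u|F_A|u,v\rangle=\langle F_B\rangle.$$

Similarly, $\|\operatorname{Tr}_AW\|_2^2=\langle F_A\rangle$ and $|\operatorname{Tr}W|^2=\langle F_AF_B\rangle$. The inequality follows from $(I-F_A)(I-F_B)\succeq0$.

For general $W\ne0$, we may assume that $\|W\|_1=1$. Take a polar decomposition $W=U\pi$, with $U$ unitary and $\pi$ a density matrix, and put $w=\operatorname{Tr}W$.

Every traceless complex matrix has zero diagonal in some orthonormal basis [18]. Let $(e_j)$ be such a basis for the traceless matrix $\pi^{1/2}(U-wI)\pi^{1/2}$. Write $\pi^{1/2}e_j=\sqrt{q_j}\,v_j$ with unit vectors $v_j$, omitting indices with $q_j=0$. Then

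$$W=\sum_jq_j\,U|v_j\rangle\langle v_j|,\qquad\sum_jq_j=1,\qquad\langle v_j|U|v_j\rangle=w.$$

Thus $W$ is a convex combination of rank-one operators of trace norm one, each with trace exactly $w$. The left-hand side of the inequality is convex in $W$, so it is at most $1+|w|^2$. ∎

### B Derivation of the Unital Noise Bounds

We prove Proposition 5. A change of basis on each input qubit makes $\mathcal N_k^\dagger\mathcal N_k$ multiply $\sigma_j$ by $\mu_{k,j}$. Equation (4) then holds with the completely positive maps $\Phi_k=\mathcal N_k^\dagger\mathcal N_k/a_k$. Evaluating on the Pauli basis gives

$$\Phi_k(W)+\eta_k\sigma_yW\sigma_y=t_kW+\frac{\mu_{k,z}-\mu_{k,x}}{a_k}\operatorname{diag}(W)+(r_k+\eta_k)\operatorname{Tr}(W)I.$$

The three coefficients on the right form a probability vector. Adding a completely positive map to each factor cannot decrease $\operatorname{Tr}[\rho\,\Phi(\rho')]$. Applying (7) therefore gives the upper bound.

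For the lower bound, we use the states (5). The diagonal calculation of Section 4 is unchanged. Since

$$\Phi_k(|0\rangle\langle1|)=t_k|0\rangle\langle1|+\eta_k|1\rangle\langle0|,$$

we now have $\operatorname{Tr}[Y\Phi(Y)]=2(t_G-\eta_G)$. This gives $\beta^-$.

For identical channels, put $x=r+\eta$, so that $x+t\le1$. The identity

$$t^{g+1}-x^{g+1}=(t+x)(t^g-x^g)-tx(t^{g-1}-x^{g-1})$$

shows that $|t^g-x^g|$ is non-increasing for $g\ge1$. If $x\ge t$, the maximum defining $\beta^+$ occurs at $|G|=1$, and $\beta^+=\beta^-$. Otherwise $x<\frac12$ and the maximum occurs at $|G|=N$, giving $\beta^+-\beta^-\le x^N/2\le2^{-N-1}$. ∎

### C Derivation of the Lower Kernel Bound

We prove Theorem 6. The channel $\mathcal E_L^2$ applies the identity with probability $c$ and each other Pauli operator with probability $b/2\le c$. Every Pauli string therefore has probability at least $(b/2)^N$ under $\mathcal D=(\mathcal E_L^2)^{\otimes N}$.

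Orthogonality of the Pauli basis gives $\sum_P|\langle\psi|P|\phi\rangle|^2=2^N$. Separating the identity string yields

$$\tilde K\ge c^NK+(b/2)^N(2^N-K),$$

which extends to mixed states by bilinearity.

For the construction, choose $u\in[0,\frac12]$ with $4u(1-u)=K^{1/N}$. Let $(\zeta_z)_{z\in\{0,1\}^N}$ be independent uniform complex phases, and let $|z|$ denote Hamming weight. Define unit vectors by

$$\psi_z=\zeta_z\sqrt{u^{|z|}(1-u)^{N-|z|}},\qquad\phi_z=\zeta_z\sqrt{(1-u)^{|z|}u^{N-|z|}}.$$

Then $\bar\psi_z\phi_z=2^{-N}\sqrt K$, so the ideal element equals $K$ for every choice of phases. Moreover,

$$\tilde K=\sum_{z,z',y,y'}\bar\psi_z\,\phi_y\,\bar\phi_{y'}\,\psi_{z'}\,\langle z|\mathcal D(|y\rangle\langle y'|)|z'\rangle.$$

Only two families of terms survive averaging over the phases.

The terms with $z=z'$ and $y=y'$ factorise over the qubits. They sum to

$$\big[2u(1-u)\,a+(1-2u(1-u))\,b\big]^N=\big(b+\tfrac12\mu K^{1/N}\big)^N.$$

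The remaining terms have $z=y$, $z'=y'$ and $z\ne z'$. Each equals $4^{-N}Ka^{N-d}\mu^d$, where $d$ is the Hamming distance between $z$ and $z'$. Their sum is at most $K[(a+\mu)/2]^N=c^NK$.

Some choice of phases gives a value no larger than the average, which proves the upper estimate on $\tilde K_{\min}$. Finally, if $K\ge2^{-N}$, then

$$\frac{b+\frac12\mu K^{1/N}}{cK^{1/N}}\le\frac{2b+\frac12\mu}{c}=\frac{4-2\mu}{1+3\mu}.$$

This is less than one when $\mu>3/5$, and $p_L\le1/6$ gives $\mu\ge49/81>3/5$. ∎

### D The Two-Layer Construction

We prove Proposition 7, writing $\mathcal N=\mathcal E_L^{\otimes N}$. By the Cauchy–Schwarz inequality, $M$ is the largest output purity of a two-layer circuit. Identity layers show that

$$M\ge\left(\frac{1+\lambda^4}{2}\right)^N.$$

Choose $U_1,U_2$ attaining $M$. Let $|\psi\rangle=U_2U_1|0^N\rangle$, and let $\pi$ be the noisy state just before the final noise layer, so that $\|\mathcal N(\pi)\|_2^2=M$. Theorem 1, with $\sqrt\lambda$ in place of $\lambda$, gives

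$$\|\pi\|_\infty\le\left(\frac{1+\lambda}{2}\right)^N.$$

Choose a unit vector $v$ such that the reflection $V=I-2|v\rangle\langle v|$ satisfies $\langle\psi|V|\psi\rangle=\sqrt K$. The circuits $(U_1,U_2)$ and $(U_1,VU_2)$ then have ideal kernel element $K$. Their states before the final noise layer differ by $\delta=V\pi V-\pi$, and

$$\|\delta\|_1\le2\|V-I\|_1\|\pi\|_\infty=4\|\pi\|_\infty.$$

Every output purity of $\mathcal N$ is at most $a^N$. Applying this to the spectral decomposition of $\delta$ gives $\|\mathcal N(\delta)\|_2\le a^{N/2}\|\delta\|_1$. Hence

$$\tilde K=M+\operatorname{Tr}[\mathcal N(\pi)\mathcal N(\delta)]\ge M-4\sqrt M\,a^{N/2}\left(\frac{1+\lambda}{2}\right)^N\ge(1-4\chi^{N/2})M.$$

For $\lambda<1$, we have $(1+\lambda)^2<2(1+\lambda^2)$ and $(1+\lambda^2)^2<2(1+\lambda^4)$, so $\chi<1$. ∎
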